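\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\tv}{\mathrm{TV}}

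\begin{document}
\title{Learning Gromov-Wasserstein Alignments\\ from Corrupted Samples:\\ Minimax Rates and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partial Gromov-Wasserstein (GW) distance is known to estimate the cost of aligning two distributions robustly. We ask whether the alignment itself can be learned. From $n$ samples of each distribution, an $\eps$-fraction of which have been replaced by an adversary, the learner must output a randomized rule that maps new source points to a $d$-dimensional target. The error of a rule is the gap between its distortion cost and the optimal one, plus the 1-Wasserstein error of its output distribution. For bounded spaces and all GW exponents $p,q\ge1$, we prove that the large-sample minimax risk has one of only two orders. It is $\eps$ if the distance functions of the source space form a uniform Glivenko-Cantelli class, and $\sqrt\eps$ otherwise. In the second case the alignment is strictly less robust than its cost, however many samples are available. For $d\ge5$ and an arbitrary bounded source space, we obtain the exact rate $\eps+n^{-1/d}$ against oblivious adversaries. Against adaptive ones we obtain $\sqrt{\eps\log(1/\eps)}+n^{-1/d}$, which is optimal up to the logarithm in the second case. For quadratic GW with a Hilbert source space, $d\ge6$, and $k>8d/(d-5)$ bounded moments, an extension of the partial GW plan attains the exact rate $\eps^{1-4/k}+n^{-1/d}$, independently of the source dimension.
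\end{abstract}

\section{Introduction}

The Gromov-Wasserstein (GW) problem \cite{Mem} matches two metric measure spaces $(\cX,\sd_\cX,\mu)$ and $(\cY,\sd_\cY,\nu)$ by finding a coupling that distorts pairwise distances as little as possible:
\begin{equation}\label{eq:GW}
\GW_{p,q}(\mu,\nu)^p=\min_{\pi\in\Pi(\mu,\nu)}Q(\pi),\qquad
Q(\pi)=\iint\big|\sd_\cX(x,x')^q-\sd_\cY(y,y')^q\big|^p\,d\pi\,d\pi .
\end{equation}
Gong, Nietert and Goldfeld \cite{GNG} studied this problem when an $\eps$-fraction of the data is corrupted. For $p=q=2$ and Euclidean distributions with bounded moments, they showed that the partial GW distance, which matches only a $(1-\eps)$-fraction of the mass, is a minimax optimal estimator of $\GW_{2,2}(\mu,\nu)$ in the population limit. They left aside the robustness of the alignment plan.

The plan is usually the object of interest. One aligns two single-cell assays, or two word embeddings, in order to carry points from one space to the other, including points that were not in the training data. A guarantee for the cost says little about this task. An empirical plan is defined only on the observed points, and extending it to a new point requires distances to those points, some of which the adversary has chosen. In this work we determine how accurately such an extension can be learned.

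\subsection{Contributions}

An \emph{alignment rule} is a Markov kernel from the source $\cY$ to a target $\cX\subseteq\R^d$. Optimal plans need not be unique or deterministic, so we judge a rule by how nearly it solves \eqref{eq:GW} for the clean populations, in both cost and marginal constraint. We assume neither densities nor regularity of an optimal plan.

Our first result is a dichotomy for bounded spaces, valid for all $d,p,q\ge1$ (Theorem~\ref{thm:dich}). As $n\to\infty$, the minimax risk is of order $\eps$ if the functions $\sd_\cY(\cdot,y)$ cannot shatter arbitrarily large sets with a fixed margin, and of order $\sqrt\eps$ if they can. Compact spaces and bounded subsets of Hilbert space are of the first kind. The ball of $c_0$ and the countable random graph are of the second. On every bounded space, the cost can be estimated to within $O(\eps)$, and a rule with error $O(\eps)$ can be found from corrupted \emph{populations}. So for spaces of the second kind, the finite-sample risk does not converge to the population-limit risk.

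Our second result gives finite-sample rates for $d\ge5$ that do not depend on the complexity of the bounded source space (Theorem~\ref{thm:finite}). If the corruption is oblivious to the sample, the minimax risk is of order $\eps+n^{-1/d}$. Aligning an arbitrary bounded space to $\mu$ is then statistically no harder than learning $\mu$. If the corruption is adaptive, as in \cite{GNG}, the risk is $O(\sqrt{\eps\log(1/\eps)}+n^{-1/d})$. On spaces of the second kind, at most the logarithm can be removed.

Finally, we treat the quadratic, moment-bounded setting of \cite{GNG}, allowing the source to be any separable Hilbert space. For $d\ge6$ and $k>8d/(d-5)$ moments, we turn the partial GW plan into a rule that attains the minimax rate $\eps^{1-4/k}+n^{-1/d}$ under adaptive corruption (Theorem~\ref{thm:hilbert}). All results are statistical, and we make no claim of computational efficiency.

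\subsection{Related Work}

Rates for the GW \emph{cost} that adapt to the simpler space were obtained from clean data in \cite{ZGMS} for $p=q=2$, in \cite{KW} under moment conditions, and in \cite{LOW} for general exponents when one space lies in a manifold and the other has polynomial covering numbers. These works do not construct out-of-sample alignments. Generalization bounds for Gromov-Monge maps in a prescribed function class appear in \cite{HGL}.

Our error criterion is adapted from the transportation error of Nietert and Goldfeld \cite{NG}, who estimate stochastic optimal transport (OT) maps in $\R^d$. For $\W_1$ they obtain error $O_d(\eps+n^{-1/(d+2)})$ with outliers. They also prove a square-root lower bound for a different corruption, in which all points are moved slightly. The square root found here is caused by outliers alone.

Blanc and Valiant \cite{BV} showed that adaptive and oblivious adversaries are equivalent up to an increase in sample size that involves the logarithm of the domain size. Known separations include a polynomial gap for Gaussian mean testing \cite{CHLLN} and a specially constructed class of distributions, on an infinite domain, that is learnable only against oblivious adversaries \cite{LBK}. Our results characterize the domains on which a separation persists for GW alignment. Techniques taken from other work are credited where they are used.

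\medskip
\noindent\textbf{Notation.} We write $\cP(\cX)$ for the Borel probability measures on $\cX$, $\alpha(f)=\int f\,d\alpha$, and $\W_r$ for the Wasserstein distance. The total variation (TV) distance $\|\cdot\|_\tv$ takes values in $[0,1]$. A rule $\kappa:\cY\to\cP(\cX)$ and a measure $\nu$ define the plan $\kappa\nu=\kappa(dx|y)\nu(dy)$, whose target marginal is $\kappa_\sharp\nu$. Unless stated otherwise, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,p,q$, and on $k$ when it is present.

\section{Robust Learning of GW Alignments}

We now set up the problem and state the results. Proofs appear in Section~\ref{sec:proofs}. Until Section~\ref{sec:hilbert}, we fix $p,q\ge1$, let $\cX$ be a closed Euclidean ball of diameter $1$ in $\R^d$, and let $(\cY,\sd)$ be a Polish metric space of diameter at most $1$, known to the learner.

\subsection{Alignment Error and Shattering Spaces}

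Write $\D(\mu,\nu)=\GW_{p,q}(\mu,\nu)^p$. The \emph{alignment error} of a rule $\kappa$ is
\[
\cE(\kappa;\mu,\nu)=\big|Q(\kappa\nu)-\D(\mu,\nu)\big|+\W_1(\kappa_\sharp\nu,\mu).
\]
It vanishes exactly when $\kappa\nu$ is an optimal plan. The following property of the source space decides how well $\cE$ can be controlled.

\begin{definition}
The space $\cY$ is \emph{shattering} if there is $\gamma>0$ such that, for every $M$, there are a level $\ell$, points $a_1,\dots,a_M\in\cY$, and points $y_b\in\cY$ for $b\in\{0,1\}^M$, with
\[
\sd(a_i,y_b)\le\ell\ \text{ if }b_i=0,\qquad \sd(a_i,y_b)\ge\ell+\gamma\ \text{ if }b_i=1 .
\]
\end{definition}

By a theorem of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}, $\cY$ is non-shattering if and only if $\{\sd(\cdot,y):y\in\cY\}$ is a uniform Glivenko-Cantelli class. In that case the Rademacher averages of this class on $n$ points tend to zero, uniformly over the points.

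\begin{proposition}[Examples]\label{prop:examples}
Compact spaces are non-shattering. So are bounded spaces of negative type, which include bounded subsets of Hilbert space and of $L^1$. The ball of diameter $1$ in $c_0$ is shattering, as is the countable random graph with its path metric scaled by $1/2$.
\end{proposition}

\subsection{Robust Alignment Setting and Main Results}

We use the two contamination models of \cite{GNG}, together with an intermediate one.

\medskip
\noindent\textbf{Population limit.} The learner observes $\tilde\mu,\tilde\nu$ within TV distance $\eps$ of $\mu,\nu$ and outputs a rule. Let $R_\infty(\cY,\eps)$ be the minimax value of $\cE$ over $\mu\in\cP(\cX)$, $\nu\in\cP(\cY)$ and all such observations.

\medskip
\noindent\textbf{Finite-sample setting.} Independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ are drawn, with empirical measures $\hat\mu_n,\hat\nu_n$. An \emph{adaptive} adversary inspects them and replaces at most $\eps n$ points of each, producing $\tilde X_i,\tilde Y_i$ with empirical measures $\tilde\mu_n,\tilde\nu_n$. The learner then outputs a rule $\hat\kappa$, possibly using independent randomness. Set
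\[
R_n(\cY,\eps)=\inf_{\hat\kappa}\ \sup_{\mu,\nu}\ \sup_{\text{adversary}}\E\,\cE(\hat\kappa;\mu,\nu).
\]
The \emph{oblivious} risk $R_n^{\rm obl}(\cY,\eps)$ is defined in the same way, except that the learner receives i.i.d.\ samples from measures within TV distance $\eps$ of $\mu$ and $\nu$.

Two benchmarks hold on every space.

\begin{proposition}\label{prop:bench}
For $\eps\in[0,1/2]$, we have $R_\infty(\cY,\eps)\asymp\eps$ and
\[
\limsup_{n\to\infty}\ \sup_{\mu,\nu}\ \sup_{\rm adversary}\E\big|\D(\tilde\mu_n,\tilde\nu_n)-\D(\mu,\nu)\big|\lesssim\eps .
\]
\end{proposition}

Our main result identifies the spaces on which a learned rule can match them.

\begin{theorem}[Dichotomy]\label{thm:dich}
For $d\ge1$ and $\eps\in(0,1/2]$,
\[
\liminf_{n\to\infty}R_n(\cY,\eps)\asymp\limsup_{n\to\infty}R_n(\cY,\eps)\asymp
\begin{cases}\eps&\text{if $\cY$ is non-shattering,}\\ \sqrt\eps&\text{if $\cY$ is shattering.}\end{cases}
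\]
The constant in the lower bound of order $\sqrt\eps$ may depend on $\cY$. That bound holds even when $\mu$ is a known measure on two points.
\end{theorem}

For the upper bounds, we regularize the empirical problem by a multiscale entropy and extend its solution through the first-order condition. For the lower bound, Ramsey theory provides a copy of every bipartite graph inside $\cY$. We choose $\nu$ so that a good rule must sort points by their average distance to the others, a quantity that varies over a range $T$. The adversary shifts this average by about $\eps$, but only for points that have not been sampled. A rule that ignores the average loses $T$ in cost, and a rule that uses it misplaces mass $\eps/T$.

\begin{remark}[Comparison to OT]
In OT the cost of sending $y$ to $x$ is given. In GW the corresponding quantity is an average over the unknown population, and the learner evaluates it using the observed points. The attack above corrupts this evaluation on new points while leaving the distances within the sample essentially unchanged.
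\end{remark}

We next give rates at every sample size.

\begin{theorem}\label{thm:finite}
Let $d\ge5$, $n\ge2$ and $\eps\in[0,1/2]$. For every $\cY$, with constants independent of $\cY$,
\[
R_n^{\rm obl}(\cY,\eps)\asymp\eps+n^{-1/d},\qquad
R_n(\cY,\eps)\lesssim\sqrt{\eps\log(1/\eps)}+n^{-1/d}.
\]
If $\cY$ is shattering, then also $R_n(\cY,\eps)\gtrsim_\cY\sqrt\eps+n^{-1/d}$.
\end{theorem}

A rule of resolution $n^{-1/d}$ has about $n$ parameters, which is too many for a direct uniform convergence argument. We instead reduce the nonconvex problem to a finite family of linear ones, solve each in one pass over the data, and output a mixture of the resulting rules. A change of measure limits what the adversary can convey about points that have not yet been processed.

\subsection{The Quadratic Euclidean Case}\label{sec:hilbert}

Now let $p=q=2$, let the target be $\R^d$, and let the source be a separable Hilbert space $\cH$. Following \cite{GNG}, let $\cG_k$ denote the measures on either space whose norm has $k$th moment at most $1$. Let $R_n(\cG_k,\eps)$ be the minimax value of $\E\,\cE$ over $\mu,\nu\in\cG_k$ and adaptive adversaries.

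\begin{theorem}\label{thm:hilbert}
Let $d\ge6$, $k>8d/(d-5)$, $n\ge2$ and $\eps\in[0,1/2]$. With constants independent of $\cH$,
\[
R_n(\cG_k,\eps)\asymp\eps^{1-4/k}+n^{-1/d}.
\]
The rate is attained by clipping the samples, computing an optimal partial GW plan of mass $1-\eps$, and extending it to new points by solving one entropic OT problem.
\end{theorem}

The first term is the square of the rate $\eps^{1/2-2/k}$ in \cite{GNG}, because $\cE$ involves the squared distance. In this setting the alignment is therefore as robust as its cost.

\section{Proofs}\label{sec:proofs}

We work in the bounded setting until the proof of Theorem~\ref{thm:hilbert}. Let $\Delta(z,z')\in[0,1]$ be the integrand in \eqref{eq:GW}, where $z=(x,y)$ and $z'=(x',y')$. It is $L$-Lipschitz in each of $x$, $x'$ and $\sd(y,y')$, with $L=pq$. For signed measures put $G(\zeta,\zeta')=\iint\Delta\,d\zeta\,d\zeta'$, so that
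\begin{equation}\label{eq:polar}
Q(\pi')-Q(\pi)=G(\pi'-\pi,\pi'+\pi).
\end{equation}
With $\Lambda=4L+1$, define $F(\kappa;\mu,\nu)=Q(\kappa\nu)+\Lambda\W_1(\kappa_\sharp\nu,\mu)$.

\begin{lemma}\label{lem:basic}
\emph{(i)} If $\pi\in\Pi(\mu',\nu)$, there is $\pi'\in\Pi(\mu,\nu)$ with $|Q(\pi)-Q(\pi')|\le2L\W_1(\mu,\mu')$. Consequently, $\cE\le F-\D$.

\emph{(ii)} Changing $\mu$ and $\nu$ by $\eps$ in TV changes $\D$, $F$ and $\cE$ by $O(\eps)$.

\emph{(iii)} $\E\big(\D(\hat\mu_n,\hat\nu_n)-\D(\mu,\nu)\big)_+\lesssim\E\W_1(\hat\mu_n,\mu)+n^{-1/2}$.

\emph{(iv)} The risks $R_\infty,R_n,R_n^{\rm obl}$ are all $\gtrsim\eps$. For $d\ge3$, the last two are also $\gtrsim n^{-1/d}$.
\end{lemma}

\begin{proof}
(i) Glue $\pi$ to an optimal $\W_1$ coupling. This gives $Q(\kappa\nu)-\D\ge-2L\W_1(\kappa_\sharp\nu,\mu)$, and hence the second claim.

(ii) Glue plans to maximal couplings, and use $0\le\Delta\le1$.

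(iii) Let $\pi^\star$ be optimal and draw $X_i'\sim\pi^\star(\cdot|Y_i)$. The empirical measure $\hat\pi$ of the pairs $(X_i',Y_i)$ satisfies $\E|Q(\hat\pi)-Q(\pi^\star)|\lesssim n^{-1/2}$. Move its target marginal to $\hat\mu_n$ by (i).

(iv) Let $\nu$ be a point mass, so that a rule is an estimator of $\mu$ under $\W_1$. The minimax risk of that problem is $\gtrsim n^{-1/d}$ \cite{SP}. Next, take $\|x_0-x_1\|=1$ and compare $\delta_{x_0}$ with $(1-\frac\eps2)\delta_{x_0}+\frac\eps2\delta_{x_1}$. Each type of adversary can erase $x_1$ with probability at least $1/2$; in the adaptive case this follows from Markov's inequality. The two measures are at $\W_1$ distance $\eps/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
The points $a_i$ in the definition are $\gamma$-separated, which settles the compact case. If $\cY$ has negative type, then $\sd(y,y')=\|\varphi(y)-\varphi(y')\|^2$ for a map $\varphi$ into a Hilbert unit ball. For uniformly random $b$, expanding the square shows that $\sum_i(2b_i-1)(\sd(a_i,y_b)-\ell-\gamma/2)$ has expectation $O(\sqrt M)$. This sum is always at least $M\gamma/2$, so $M$ is bounded. In $c_0$, take $a_i=e_i/2$ and $y_b=\sum_i(1-b_i)e_i/4$. The random graph has diameter $2$ and contains every finite graph as an induced subgraph.
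\end{proof}

\noindent\textbf{Discretization.} Fix nested dyadic partitions $\cI_j$ of $\cX$, each with at most $2^{jd}$ cells of diameter at most $\sqrt d\,2^{-j}$. Given an accuracy $\eta\in(0,1)$, let $J=\lceil\log_2(1/\eta)\rceil$. Let $\cN$ contain one point from each cell of $\cI_J$, and put $K=|\cN|\lesssim\eta^{-d}$. For signed measures on $\cN$, set
\[
\|\zeta\|_{(j)}=\sum_{I\in\cI_j}|\zeta(I)|,\qquad\|\zeta\|_*=\sum_{j=1}^J2^{-j}\|\zeta\|_{(j)}.
\]
The standard dyadic bound \cite{WB} gives $\W_1(\alpha,\alpha')\lesssim\|\alpha-\alpha'\|_*$ on $\cP(\cN)$. By Lemma~\ref{lem:basic}(i), rounding $\mu$ to $\cN$ changes $\D$ and $\cE$ by $O(\eta)$. In the upper bounds we round the target samples, and so we may assume that $\mu$ and $\tilde\mu_n$ are supported on $\cN$.

Define the multiscale entropy $\Psi(\alpha)=\sum_{j=1}^J2^{-j}\sum_{I\in\cI_j}\alpha(I)\log\alpha(I)$ on $\cP(\cN)$. It satisfies $|\Psi|\lesssim1$, and its Hessian in direction $\zeta$ is
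\[
\sum_j2^{-j}\sum_{I\in\cI_j}\frac{\zeta(I)^2}{\alpha(I)}\ge\sum_j2^{-j}\|\zeta\|_{(j)}^2\ge\|\zeta\|_*^2 .
\]
Thus $\Psi$ is strongly convex for $\W_1$. For $w:\cN\times\cY\to\R$, let $\kappa_w(y)$ be the minimizer of $\alpha(w(\cdot,y))+\eta\Psi(\alpha)$. Adding the strong convexity inequalities at two such minimizers gives
\begin{equation}\label{eq:stable}
\W_1\big(\kappa_w(y),\kappa_{w'}(y)\big)\lesssim\eta^{-1}\,\mathrm{Lip}\big(w(\cdot,y)-w'(\cdot,y)\big).
\end{equation}
For $S\subseteq\cY$, let $\cW(S)$ consist of the functions $w(x,y)=f(x)+2G(\delta_{(x,y)},\pi)$, where $f$ is $\Lambda$-Lipschitz, $|f|\le\Lambda$, and $\pi$ is a finitely supported subprobability measure on $\cN\times S$.

\begin{lemma}\label{lem:uniform}
Fix $\eta$. Suppose that $S=\{Y_1,\dots,Y_n\}$, or that $S=\cY$ is non-shattering. Then, uniformly in $\mu,\nu$ as $n\to\infty$,
\[
\E\sup_{w\in\cW(S)}\big[F(\kappa_w;\mu,\nu)-F(\kappa_w;\mu,\hat\nu_n)\big]\le o(1).
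\]
\end{lemma}

\begin{proof}
Let $\hat\nu_n'$ be the empirical measure of an independent sample $Y_1',\dots,Y_n'$, and put $S'=S\cup\{Y_1',\dots,Y_n'\}$. For fixed $\kappa$ we have $\E Q(\kappa\hat\nu_n')\ge(1-1/n)Q(\kappa\nu)$. By convexity of $\W_1$, it follows that $F(\kappa;\mu,\nu)\le\E F(\kappa;\mu,\hat\nu_n')+1/n$. By \eqref{eq:polar} and Kantorovich duality,
\[
F(\kappa_w;\mu,\hat\nu_n')-F(\kappa_w;\mu,\hat\nu_n)\le\sup_{w'\in\cW(S')}(\hat\nu_n'-\hat\nu_n)(h_{w,w'}),
\]
where $h_{w,w'}(y)=\sum_x\kappa_w(x|y)w'(x,y)$. The set $S'$ is unchanged when $Y_i$ and $Y_i'$ are swapped. Symmetrization therefore bounds the expected supremum by twice the expected Rademacher average of $\{h_{w,w'}:w,w'\in\cW(S')\}$ on $Y_1,\dots,Y_n$.

By \eqref{eq:stable}, $h_{w,w'}(y)$ is a $C_\eta$-Lipschitz function of the $2K$ bounded numbers $w(x,y)$ and $w'(x,y)$. Vector contraction \cite{Mau} bounds its Rademacher average by $\sqrt2C_\eta$ times the sum of the averages of these $2K$ coordinate classes. Passing from convex hulls to their generators and applying scalar contraction, each of the latter is at most $C_\eta'(n^{-1/2}+\mathfrak R)$. Here $\mathfrak R$ is the Rademacher average of $\{\sd(\cdot,y):y\in S'\}$. In the first case this class has at most $2n$ members, so $\mathfrak R\lesssim\sqrt{\log(2n)/n}$. In the second, $\mathfrak R=o(1)$ by \cite{ABCH}.
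\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich} (upper bounds) and Proposition~\ref{prop:bench}]
Among rules from the support of $\tilde\nu_n$ to $\cN$, let $\kappa^*$ minimize
\[
F(\kappa;\tilde\mu_n,\tilde\nu_n)+\eta\int\Psi(\kappa(y))\,d\tilde\nu_n(y),
\]
and put $\pi^*=\kappa^*\tilde\nu_n$. Along a segment starting at $\kappa^*$, the term $Q$ agrees with its linearization to first order, and the other terms are convex. Hence $\kappa^*$ remains a minimizer when $Q(\kappa\tilde\nu_n)$ is replaced by $2G(\kappa\tilde\nu_n,\pi^*)$. Kantorovich duality and the minimax theorem now give $f$ such that $\kappa^*=\kappa_w$ on the support of $\tilde\nu_n$, where
\[
w(x,y)=f(x)+2G(\delta_{(x,y)},\pi^*)\in\cW(\cY).
\]
We output $\kappa_w$, which is defined on all of $\cY$. This parallels the extension of entropic OT plans through their potentials \cite{PN,NG}.

Comparison with an optimal empirical plan gives $F(\kappa_w;\tilde\mu_n,\tilde\nu_n)\le\D(\tilde\mu_n,\tilde\nu_n)+C\eta$. By Lemma~\ref{lem:basic}(ii),
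\[
\E F(\kappa_w;\mu,\hat\nu_n)\le\E\D(\hat\mu_n,\hat\nu_n)+C(\eta+\eps)+o(1).
\]
If $\cY$ is non-shattering, Lemmas~\ref{lem:uniform} and~\ref{lem:basic} with $\eta=\eps$ yield $\E\,\cE\lesssim\eps+o(1)$.

For general $\cY$, define $w^\circ$ by deleting from $\pi^*$ the mass on source points outside $\{Y_1,\dots,Y_n\}$. This mass is at most $\eps$, so $w-w^\circ$ is $2L\eps$-Lipschitz in $x$. By \eqref{eq:stable}, replacing $\kappa_w$ with $\kappa_{w^\circ}$ changes $F$ by $O(\eps/\eta)$, whatever the source measure. Lemma~\ref{lem:uniform} applies to $w^\circ$ and gives
\begin{equation}\label{eq:ub}
\D(\mu,\nu)+\E\,\cE(\kappa_w;\mu,\nu)\le\E F(\kappa_w;\mu,\nu)\le\E\D(\hat\mu_n,\hat\nu_n)+C(\eta+\eps/\eta)+o(1).
\end{equation}
Taking $\eta=\sqrt\eps$ and using Lemma~\ref{lem:basic}(iii) proves the second upper bound.

For Proposition~\ref{prop:bench}, take $\eps=0$ and arbitrarily small $\eta$ in \eqref{eq:ub}. Together with Lemma~\ref{lem:basic}(iii), this shows that $\E|\D(\hat\mu_n,\hat\nu_n)-\D(\mu,\nu)|\to0$ uniformly. Lemma~\ref{lem:basic}(ii) accounts for the corruption. It also shows that disintegrating an optimal plan for $(\tilde\mu,\tilde\nu)$ achieves $R_\infty\lesssim\eps$. The matching lower bound is in Lemma~\ref{lem:basic}(iv).
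\end{proof}

For the lower bound, we first make a shattered configuration homogeneous.

\begin{lemma}\label{lem:ramsey}
If $\cY$ is shattering, there are $\rho_A,\rho_B,\rho_0,\rho_1\in[0,1]$ with $\rho_0<\rho_1$ and the following property. For every $M$, the disjoint union of $A=\{1,\dots,M\}$ and $B=\{0,1\}^M$ can be mapped into $\cY$ so that, up to an error of $1/M$, distinct elements of $A$ are at distance $\rho_A$, distinct elements of $B$ are at distance $\rho_B$, and $a\in A$ and $b\in B$ are at distance $\rho_{b_a}$.
\end{lemma}

\begin{proof}
We use the Ne\v set\v ril-R\"odl theorem \cite{NR}. Given finite linearly ordered relational structures $E,H$ and a number of colors, it provides a finite ordered structure in which every coloring of the copies of $E$ is constant on the copies inside some induced copy of $H$.

Let $H$ be the bipartite graph on $A\sqcup B$ with $a\sim b$ when $b_a=1$. Mark the sides by a unary relation and order $A$ before $B$. There are four types of pairs in $H$. Applying the theorem once per type gives a structure $H'$ such that every coloring of its pairs with $M$ colors has an induced copy of $H$ in which color depends only on type.

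By shattering, $H'$ can be mapped into $\cY$ so that adjacent pairs from opposite sides are at distance at least $\ell+\gamma$, and nonadjacent such pairs are at distance at most $\ell$. Color each pair by the interval of length $1/M$ containing its distance. This gives four values, depending on $M$, with $\rho_1-\rho_0\ge\gamma$. Since the graph for $M$ is an induced subgraph of those for larger $M$, any subsequential limit of these values has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich} (lower bounds)]
The bound of order $\eps$ is in Lemma~\ref{lem:basic}(iv). Let $\cY$ be shattering, and let constants depend on $\cY$. We prove that, for some $\eps_0>0$,
\begin{equation}\label{eq:lb}
R_n(\cY,\eps)\gtrsim\sqrt\eps\qquad\text{whenever }\eps\le\eps_0\text{ and }n\ge\eps^{-3/2}.
\end{equation}
Larger $\eps$ then follow by monotonicity.

\smallskip
\noindent\emph{Step 1: the populations.} Let $\mu=\frac34\delta_{x_0}+\frac14\delta_{x_1}$ with $\|x_0-x_1\|=1$. Rounding the output of a rule to $\{x_0,x_1\}$ moves it by at most $\W_1(\kappa_\sharp\nu,\mu)$ on average, and so increases $\cE$ by at most a constant factor. We may thus identify a rule with the function $u(y)=\kappa(\{x_1\}|y)$. Its marginal error is $|m-1/4|$, where $m=\nu(u)$, and its cost is
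\[
Q(u)=C_\nu+2\iint\phi(\sd(y,y'))\,u(y)(1-u(y'))\,d\nu\,d\nu,\qquad\phi(\rho)=(1-\rho^q)^p-\rho^{pq}.
\]
Here $C_\nu$ does not depend on $u$. Since $\phi$ is strictly decreasing, $g=\phi(\rho_1)-\phi(\rho_0)$ is nonzero. Choose $\theta\in\{1/3,2/3\}$ such that $\bar\phi=\phi(\rho_0)+g\theta$ differs from $\phi(\rho_A)$. Put $\alpha=\phi(\rho_A)-\bar\phi\ne0$ and $\beta=\phi(\rho_B)-\bar\phi$, and fix $\lambda\in(0,1/20]$ with $\lambda|\beta|\le|\alpha|/6$.

Let $T=\sqrt\eps\le1/6$. Draw $(\xi_a)_{a\in A}$ independently and uniformly from $[-1,1]$, and independently draw a uniformly random set $S\subseteq A$ of size $N$. Define
\[
\nu_A=\mathrm{Unif}(S),\qquad\nu_B=\bigotimes_{a\in A}\mathrm{Ber}(\theta+T\xi_a),\qquad\nu=(1-\lambda)\nu_A+\lambda\nu_B,
\]
and map $\nu$ into $\cY$ by Lemma~\ref{lem:ramsey}. We reveal the sample as elements of $A\sqcup B$, which can only help the learner. Every function $u:A\sqcup B\to[0,1]$ induces a plan on $\cX\times\cY$. Below, $o(1)$ refers to the limit $M\to\infty$ followed by $N\to\infty$, with $n$ and $\eps$ fixed. All such terms are uniform over learners.

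\smallskip
\noindent\emph{Step 2: accurate rules correlate with $\xi$.} Set $s=\nu_A(u)$, $r=\nu_B(u)$ and $c=\nu_A(\xi u)$, so that $m=(1-\lambda)s+\lambda r$. By independence of the coordinates under $\nu_B$, for any $|v_a|\le1$,
\[
\int\Big|\frac1N\sum_{a\in S}v_a(b_a-\theta-T\xi_a)\Big|\,d\nu_B(b)\le N^{-1/2}.
\]
We may therefore replace $b_a$ by its mean in $Q(u)$. The diagonal has mass $o(1)$, so uniformly in $u$,
\begin{equation}\label{eq:cost}
Q(u)=C_\nu+2\bar\phi\,m(1-m)+2\Phi(s,r)+2\lambda(1-\lambda)gT\big[c(1-2r)+r\,\nu_A(\xi)\big]+o(1),
\end{equation}
where $\Phi(s,r)=(1-\lambda)^2\alpha s(1-s)+\lambda^2\beta r(1-r)$. We claim that for small constants $c_0$ and $\eps_0$, with probability $1-o(1)$ over the population, every rule satisfies
\begin{equation}\label{eq:corr}
\cE\le c_0T\quad\Longrightarrow\quad|c|\ge1/10 .
\end{equation}

Suppose $\cE\le c_0T$. By Lemma~\ref{lem:basic}(i), no function with the same $m$ improves on $Q(u)$ by more than $2Lc_0T$. Since $|m-1/4|\le1/100$, varying $r$ over $[0,1]$ with $m$ fixed keeps $s$ in $[1/6,1/3]$. Along this line,
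\[
|d\Phi/dr|=\lambda\big|(1-\lambda)\alpha(1-2s)-\lambda\beta(1-2r)\big|\ge\lambda|\alpha|/7 .
\]
If $r\in[1/4,3/4]$, moving $r$ to the better endpoint would improve \eqref{eq:cost} by $\lambda|\alpha|/14-O(T)-o(1)$, which is impossible for small $\eps_0$. Hence $|1-2r|\ge1/2$.

Now keep $s$ and $r$ fixed, and concentrate $u|_S$ on the largest or on the smallest values of $\xi_a$. The empirical law of $(\xi_a)_{a\in S}$ converges to the uniform law, so these choices replace $c$ by $\pm s(1-s)+o(1)$, where $s(1-s)\ge5/36$. If $|c|<1/10$, one of them improves \eqref{eq:cost} by at least $\lambda|g|T/40-o(1)$. For small $c_0$ this is impossible, which proves \eqref{eq:corr}.

\smallskip
\noindent\emph{Step 3: the attack.} Call the sample points in $B$ \emph{rows}, and let $Z_a$ be the column formed by their $a$th coordinates. Let $H\subseteq S$ be the set of unsampled elements, so that $|H|\ge N-n$.

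Put $h=\sqrt\eps/6$. Let $\tau$ be the increasing map that sends the uniform law on $[-1,1]$ to the law with density $(1+h\xi)/2$. Comparing distribution functions gives $0\le\tau(\xi)-\xi\le h/2$. The adversary selects each row independently with probability $\eps/2$. In each selected row, it redraws the coordinates $a\in H$ independently from the Bernoulli law with mean
\[
\theta+T\xi_a+\frac{2T}{\eps}\big(\tau(\xi_a)-\xi_a\big)\in[0,1].
\]
More than $\eps n$ rows are selected with probability at most $e^{-\eps n/6}$. Cancelling the attack on that event changes the risk by at most $2e^{-\eps n/6}$, which is negligible compared with $\sqrt\eps$ in the range \eqref{eq:lb}. We may therefore ignore the budget.

Write $\E_0$ and $\E_1$ for expectations without and with the attack, including the draw of the population. Let $\omega$ consist of the observed data and the learner's randomness, and let $a^*$ be uniform on $H$. We claim that the two laws of $(\xi,\omega)$ are at TV distance $o(1)$, and that uniformly over functions $|\psi|\le1$,
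\begin{equation}\label{eq:tilt}
\E_1\psi(\omega,a^*)=\E_0\big[(1+h\xi_{a^*})\psi(\omega,a^*)\big]+o(1).
\end{equation}

To see this, condition on which sample points lie in $A$, on their values, and on the set of selected rows. Then $H$ is a uniformly random set of fixed size among the unsampled elements of $A$. Given $H$, the pairs $(\xi_a,Z_a)$ are independent. They have one law $P$ off $H$ and another law $P'$ on $H$, with $dP'/dP\le6^n$. The $\chi^2$ divergence of this mixture from $P^{\otimes M}$ is at most $\E\,6^{n|H\cap H'|}-1$, where $H'$ is an independent copy of $H$. This tends to zero as $M\to\infty$, proving the first claim.

Now condition also on $a^*$, and apply the same argument to $H\setminus\{a^*\}$. Up to TV error $o(1)$, we may assume that only column $a^*$ is altered. The selected rows then affect only this column. Averaging over them, its entries are independent given $\xi_{a^*}$, with mean $\theta+T\tau(\xi_{a^*})$. The definition of $\tau$ gives \eqref{eq:tilt}.

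\smallskip
\noindent\emph{Step 4: conclusion.} The learned function $u$ is determined by $\omega$. Under $\E_0$ and given $\omega$, the $\xi_a$ are independent, and $H$ is an independent uniformly random set of unsampled elements. The conditional variance of $c$ is therefore $o(1)$. With $\sigma=\operatorname{sign}\E_0[c\,|\,\omega]$, it follows that $\E_0[\sigma c]=\E_0|c|+o(1)$.

Since $\sigma r$ is a function of $(\xi,\omega)$, we have $\E_1[\sigma r]=\E_0[\sigma r]+o(1)$. Averages over $S$ and over $H$ differ by $O(n/N)$, so \eqref{eq:tilt} with $\psi=\sigma u(a^*)$ gives $\E_1[\sigma s]=\E_0[\sigma s]+h\E_0[\sigma c]+o(1)$. Hence
\[
\E_0\cE+\E_1\cE\ge\E_1\big[\sigma(m-\tfrac14)\big]-\E_0\big[\sigma(m-\tfrac14)\big]=(1-\lambda)h\,\E_0|c|+o(1).
\]
Either $\E_0\cE\ge c_0T/2$, or Markov's inequality and \eqref{eq:corr} give $\E_0|c|\ge1/20-o(1)$. In both cases one of the two risks is $\gtrsim\sqrt\eps$, which proves \eqref{eq:lb}.
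\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The lower bounds follow from Lemma~\ref{lem:basic}(iv), \eqref{eq:lb} and monotonicity in $\eps$, because $n<\eps^{-3/2}$ implies $n^{-1/d}\ge\sqrt\eps$. The oblivious upper bound follows from the adaptive one at $\eps=0$, applied to the corrupted populations, and Lemma~\ref{lem:basic}(ii).

It remains to achieve risk $O(\eta)$ for $\eta=\max\{n^{-1/d},\sqrt{\eps\log(1/\eps)}\}$. We may assume that $\eta$ is smaller than a constant. Put $\ell=\log(1/\eta)$. Then $\eps\le\eta^2/\ell$, and we increase $\eps$ to this value. With $T=\eta/\ell$ and $m=\lceil\eta^{-5/2}\rceil$, we have
\begin{equation}\label{eq:params}
\eps/T=\eta,\qquad T\log K\lesssim\eta,\qquad\eps\log(K/\eps)\lesssim\eta^2,\qquad m\log(2K)\lesssim\eta^{-3}\le n\eta^2 .
\end{equation}
For a signed measure $\zeta$ on $\cN\times\cY$ and $\lambda\in\cP(\cY)$, define the seminorm
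\[
\|\zeta\|_\lambda=\int\max_{x\in\cN}\big|G(\zeta,\delta_{(x,y)})\big|\,d\lambda(y).
\]
If plans $\pi,\pi'$ on $\cN\times\cY$ have source marginals $\lambda,\lambda'$, then \eqref{eq:polar} gives
\begin{equation}\label{eq:Qnorm}
|Q(\pi)-Q(\pi')|\le\|\pi-\pi'\|_\lambda+\|\pi-\pi'\|_{\lambda'} .
\end{equation}

\smallskip
\noindent\emph{Step 1: the estimator.} Shuffle the indices and set aside the first $m$ source points as \emph{landmarks} $\tilde U_i$, with clean versions $U_i$. Relabel the remaining indices $t=1,\dots,N$, where $N=n-m\ge n/2$. As in exhaustive sampling for dense optimization \cite{AKK}, we try all labelings of the landmarks. For $v=(\sigma_i,a_i)_{i\le m}$ in $\cV=(\{\pm1\}\times\cN)^m$, put
\[
c_v(z)=\frac1m\sum_{i=1}^m\sigma_i\,\Delta\big(z,(a_i,U_i)\big),
\]
and define the observable cost $\tilde c_v$ using $\tilde U_i$. Let $E_0$ be the event that at most $2\eps m$ landmarks are corrupted. The hypergeometric Chernoff bound gives $\PP(E_0^c)\le e^{-\eps m/3}\lesssim\eta$. On $E_0$ we have $\|c_v-\tilde c_v\|_\infty\le2\eps$ for all $v$.

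Fix a constant $A$ with $A\|\alpha-\alpha'\|_*\ge(L+1)\W_1(\alpha,\alpha')$. For each $v$, run the following multiscale version of stochastic dual ascent for OT \cite{GCPB}. Start with $\theta_{j,I}=0$ for $1\le j\le J$ and $I\in\cI_j$. At time $t$, set
\[
f_t=A\sum_{j=1}^J2^{-j}\sum_{I\in\cI_j}\theta_{j,I}\mathbf 1_I,\qquad
\kappa_t(x|y)\propto\exp\big(-(f_t(x)+\tilde c_v(x,y))/T\big),\quad x\in\cN .
\]
Draw $x_t\sim\kappa_t(\tilde Y_t)$ and set $x_t'=\tilde X_t$. Then add $\sqrt{2^{jd}/N}\,(\mathbf 1_I(x_t)-\mathbf 1_I(x_t'))$ to each $\theta_{j,I}$ and clip the result to $[-1,1]$. We call $(x_t,x_t')_{t\le N}$ the \emph{transcript} of the run. Its first $t-1$ entries determine $f_t$.

Let $\kappa_v=\frac1N\sum_t\kappa_t$ and $\tilde\pi_v=\frac1N\sum_t\delta_{(x_t,\tilde Y_t)}$. A subscript $\alpha\in\cP(\cV)$ will denote the $\alpha$-average over $v$. The estimator chooses $\hat\alpha$ to minimize $Q(\tilde\pi_\alpha)$ and outputs $\kappa_{\hat\alpha}$.

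Each level $j$ performs projected online gradient ascent on a set of radius at most $2^{jd/2}$, with gradients of norm at most $\sqrt2$. Its regret is therefore $O(\sqrt{2^{jd}N})$ \cite{Zin}. Since $\sum_{j\le J}2^{-j}\sqrt{2^{jd}/N}\lesssim\eta$, every transcript satisfies
\begin{equation}\label{eq:regret}
\frac1N\sum_t\big(f_t(x_t)-f_t(x_t')\big)\ge A\Big\|\frac1N\sum_t(\delta_{x_t}-\delta_{x_t'})\Big\|_*-C\eta .
\end{equation}

\smallskip
\noindent\emph{Step 2: generalization.} Define $\kappa_t^\circ$ like $\kappa_t$, with the same $f_t$ but with $c_v$ in place of $\tilde c_v$. On $E_0$ their ratio lies in $[e^{-4\eta},e^{4\eta}]$ everywhere. Put
\[
\pi_v=\frac1N\sum_t\kappa_t^\circ\nu,\qquad\hat\pi_v=\frac1N\sum_t\delta_{(x_t,Y_t)},\qquad\hat\nu=\frac1N\sum_t\delta_{Y_t},
\]
and let $\mu_v$ be the target marginal of $\pi_v$. The quantity
\begin{align*}
\Gamma_v={}&\Big\|\frac1N\sum_t\delta_{x_t}-\mu_v\Big\|_*+\Big\|\frac1N\sum_t\delta_{x_t'}-\mu\Big\|_*+\|\hat\pi_v-\pi_v\|_\nu+\|\hat\pi_v-\pi_v\|_{\hat\nu}\\
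&+\Big|\frac1N\sum_t\Big(f_t(x_t)-f_t(x_t')-\big((\kappa_t^\circ)_\sharp\nu-\mu\big)(f_t)\Big)\Big|
\end{align*}
depends only on the clean data and the transcript. We claim that, for a large constant $C$,
\begin{equation}\label{eq:gamma}
\PP\big(E_0\text{ and }\max\nolimits_v\Gamma_v>C\eta\big)\lesssim\eta .
\end{equation}

Martingale bounds do not apply directly, since an early corrupted point may depend on later clean ones. We use a change of measure, in the spirit of max-information arguments in adaptive data analysis \cite{DFH}. Under a reference law $\PP'$, generate the transcript from the clean data alone, by drawing independently
\[
x_t\sim(1-\eps)\kappa_t^\circ(Y_t)+\eps\,\mathrm{Unif}(\cN),\qquad x_t'\sim(1-\eps)\delta_{X_t}+\eps\,\mathrm{Unif}(\cN).
\]
Under $\PP'$, given the landmarks and everything before time $t$, the laws of $(x_t,Y_t)$ and $x_t'$ are within TV distance $\eps$ of $\kappa_t^\circ\nu$ and $\mu$. For $s>0$, Azuma's inequality gives the following bounds.
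\begin{itemize}
\item The last term of $\Gamma_v$ is $O(\eps+s)$, except with probability $2e^{-Ns^2}$.
\item In each of the first two terms, $\|\cdot\|_{(j)}$ is $O(\eps+\sqrt{2^{jd}/N}+s)$, except with probability $e^{-Ns^2}$. This uses a union bound over the $2^{|\cI_j|}$ sign patterns.
\item For fixed $y$, we have $\max_x|G(\hat\pi_v-\pi_v,\delta_{(x,y)})|\le C(\eta+s)$, except with probability $2Ke^{-Ns^2}$. The same holds for $y=Y_i$, by conditioning on $Y_i$ and omitting the term $t=i$. By Markov's inequality, the exceptional points $y$ have $(\nu+\hat\nu)$-mass at most $\eta$, except with probability $4K\eta^{-1}e^{-Ns^2}$.
\end{itemize}
Together these give $\PP'(\Gamma_v>C(\eta+s))\le\eta^{-C}e^{-Ns^2}$.

Now condition on the shuffled clean and corrupted data, and suppose that $E_0$ holds. Let $P_t$ and $P_t'$ be the actual and reference laws of the $t$th entry, given the same past transcript. If neither point at time $t$ is corrupted, then $\sum P_t^2/P_t'\le(1-\eps)^{-2}(1+C\eta^2)$. At the remaining times, which number at most $4\eps N$, we have $\sum P_t^2/P_t'\le(K/\eps)^2$. By \eqref{eq:params}, the likelihood ratio of the whole transcript has second moment at most $e^{CN\eta^2}$ under the reference law. Cauchy-Schwarz, followed by Jensen's inequality over the data, yields
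\[
\PP\big(E_0\text{ and }\Gamma_v>C(\eta+s)\big)\le\big(e^{CN\eta^2}\eta^{-C}e^{-Ns^2}\big)^{1/2}.
\]
Take $s$ to be a large multiple of $\eta$. Since $\log|\cV|\lesssim N\eta^2$, a union bound proves \eqref{eq:gamma}. As $\cE\le2$, we may work from now on where $E_0$ holds and $\max_v\Gamma_v\le C\eta$.

\smallskip
\noindent\emph{Step 3: each run solves its linear problem.} The mean of $c_v+f_t$ under $\kappa_t^\circ(y)$ exceeds its minimum over $x$ by at most $T\log K$. For every $\pi\in\Pi(\mu,\nu)$ we thus have $(\kappa_t^\circ\nu)(c_v+f_t)\le\pi(c_v)+\mu(f_t)+C\eta$. Averaging over $t$, and using \eqref{eq:regret} and the bound on $\Gamma_v$, gives
\[
\pi_v(c_v)+(L+1)\W_1(\mu_v,\mu)\le\pi(c_v)+C\eta .
\]
Since $c_v$ is $L$-Lipschitz in $x$, gluing provides a $\pi$ with $\pi(c_v)\le\pi_v(c_v)+L\W_1(\mu_v,\mu)$. Fixing an optimal GW plan $\pi^\star$, we conclude that for all $v$,
\begin{equation}\label{eq:linear}
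\W_1(\mu_v,\mu)\le C\eta,\qquad(\pi_v-\pi^\star)(c_v)\le C\eta .
\end{equation}

\smallskip
\noindent\emph{Step 4: some mixture is nearly optimal.} Given $\beta\in\cP(\cV)$, draw the $m$ coordinates of $v$ independently from the corresponding marginals of $\beta$. Hoeffding's inequality gives
\[
\E\int\max_x|c_v-c_\beta|(x,y)\,d\nu(y)\lesssim\sqrt{\log(2K)/m}\lesssim\eta .
\]
Both $\pi_v$ and $\pi^\star$ have source marginal $\nu$. By \eqref{eq:linear}, some $v$ therefore satisfies $(\pi_v-\pi^\star)(c_\beta)\le C\eta$. The finite minimax theorem now gives $\alpha\in\cP(\cV)$ with
\[
\|\pi_\alpha-\pi^\star\|_{\lambda_m}=\max_v\,(\pi_\alpha-\pi^\star)(c_v)\le C\eta,\qquad\text{where }\lambda_m=\frac1m\sum_i\delta_{U_i}.
\]
Let $\Xi=\sup_\pi\big|\|\pi-\pi^\star\|_\nu-\|\pi-\pi^\star\|_{\lambda_m}\big|$, where $\pi$ ranges over all plans on $\cN\times\cY$ with source marginal $\nu$. By \eqref{eq:Qnorm}, $Q(\pi_\alpha)\le\D(\mu,\nu)+C\eta+2\Xi$.

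To bound $\E\,\Xi$, fix the landmarks and give these plans the pseudometric $\max_{x,i}|G(\pi-\pi',\delta_{(x,U_i)})|$. For $s\in(0,1]$, each plan is within $s/3$ of the empirical measure of $r=\lceil C\ell/s^2\rceil$ draws from it, with probability at least $1/2$. The draws for different plans can share their source points. In a finite $s$-separated family, some realization thus approximates at least half of the members, and these members receive distinct label vectors in $\cN^r$. The packing number is therefore at most $2K^r$, and the metric entropy is $O(\ell^2/s^2)$. Symmetrization and Dudley's entropy bound, truncated at $s=m^{-1/2}$, give $\E\,\Xi\lesssim\ell^2/\sqrt m\lesssim\eta$.

\smallskip
\noindent\emph{Step 5: selection.} For every $\alpha$ we have $\|\tilde\pi_\alpha-\hat\pi_\alpha\|_\tv\le2\eps$. Hence \eqref{eq:Qnorm} and the bound on $\Gamma_v$ give $|Q(\tilde\pi_\alpha)-Q(\pi_\alpha)|\lesssim\eta$. It follows that $Q(\pi_{\hat\alpha})\le\D(\mu,\nu)+C\eta+2\Xi$, while $\W_1(\mu_{\hat\alpha},\mu)\lesssim\eta$ by \eqref{eq:linear}. Finally, $\|\kappa_{\hat\alpha}\nu-\pi_{\hat\alpha}\|_\tv\lesssim\eta$ on $E_0$. Lemma~\ref{lem:basic}(i) gives $\E\,\cE(\kappa_{\hat\alpha};\mu,\nu)\lesssim\eta$.
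\end{proof}

We turn to the quadratic case, starting with the extension of a discrete plan.

\begin{lemma}\label{lem:extend}
Let $p=q=2$, $d\ge3$, $n\ge2$ and $\eta=n^{-2/(d+5)}$. There is a class $\mathcal K$ of rules from the unit ball of $\cH$ to the unit ball of $\R^d$ with the following properties.

\emph{(i)} From an optimal GW plan $\pi'$ between finitely supported measures $\mu',\nu'$ on these balls, one entropic OT problem yields $\kappa\in\mathcal K$ with $\kappa_\sharp\nu'=\mu'$ and $Q(\kappa\nu')\le\D(\mu',\nu')+C\eta$.

\emph{(ii)} For every $\nu$ on the unit ball of $\cH$, the variable
\[
\Xi=\sup_{\kappa\in\mathcal K}\Big(\|\kappa_\sharp\hat\nu_n-\kappa_\sharp\nu\|_\tv+|Q(\kappa\hat\nu_n)-Q(\kappa\nu)|\Big)
\]
satisfies $\E\,\Xi\lesssim\eta\log^2n$.
\end{lemma}

\begin{proof}
(i) Let $a,b$ be the means of $\mu',\nu'$, and put $A_\pi=\int(x-a)\otimes(y-b)\,d\pi$, viewed as an operator from $\cH$ to $\R^d$. As in \cite{ZGMS}, expanding the squares shows that on $\Pi(\mu',\nu')$,
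\[
Q(\pi)=\text{const}-4\int\|x-a\|^2\|y-b\|^2\,d\pi-8\|A_\pi\|_{\rm HS}^2 .
\]
Define $u(x)=(x-a,\|x-a\|^2)$ and $z(y)=(16A_{\pi'}(y-b),4\|y-b\|^2)$, which are bounded vectors in $\R^{d+1}$. Concavity gives
\begin{equation}\label{eq:concave}
Q(\pi)\le Q(\pi')-(\pi-\pi')(\langle u,z\rangle),\qquad\pi\in\Pi(\mu',\nu').
\end{equation}
In particular, $\pi'$ maximizes $\pi(\langle u,z\rangle)$. Any two points of its support therefore satisfy $\langle u-u',z-z'\rangle\ge0$, and hence $\|u-u'\|^2+\|z-z'\|^2\le\|(u+z)-(u'+z')\|^2$.

Partition the support according to the grid cube of side $\sqrt\eta$ that contains $u+z$. This is Minty's parametrization, which is used for a similar purpose in \cite{EN}. It gives at most $K\asymp\eta^{-(d+1)/2}$ pieces, on each of which both $u$ and $z$ vary by $O(\sqrt\eta)$. Let piece $j$ have mass $w_j$ and normalized target marginal $\mu_j$, and put $u_j=\mu_j(u)$.

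The plan $\pi'$ induces a coupling of $y\sim\nu'$ and $j\sim w$. Since $u-u_j$ has mean zero on piece $j$, this coupling satisfies $\E\langle u_j,z(y)\rangle\ge\pi'(\langle u,z\rangle)-C\eta$. Among all couplings of $\nu'$ and $w$, maximize $\E\langle u_j,z(y)\rangle$ plus $T=\eta/\log n$ times the conditional entropy of $j$ given $y$. The solution loses at most $T\log K\lesssim\eta$ in the first term, and its conditional probabilities have the form
\[
s_j(y)\propto\exp\big((\langle u_j,z(y)\rangle-f_j)/T\big),\qquad\min_jf_j=0 .
\]
This formula makes sense for every $y$. By \eqref{eq:concave}, the rule $\kappa(y)=\sum_js_j(y)\mu_j$ has the required properties.

Let $\cL$ be the class of functions $\langle v,y\rangle+\alpha\|y\|^2+\beta$ with $\|v\|,|\alpha|,|\beta|\le C$. We take $\mathcal K$ to consist of all rules of the above form with at most $K$ components, $\|u_j\|\le C$, arbitrary $\mu_j$ and $f_j$, and each coordinate of $z$ in $\cL$.

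(ii) Use \eqref{eq:polar} and expand $\Delta=\|x-x'\|^4-2\|x-x'\|^2\|y-y'\|^2+\|y-y'\|^4$. This bounds $\Xi$ by a constant times the supremum of $|(\hat\nu_n-\nu)(h)|$ over
\[
h=\psi\psi'\sum_jg_js_j,\qquad\psi,\psi'\in\cL,\quad|g_j|\le1 .
\]
Capping the $f_j$ at a large constant changes $h$ by $O(1/n)$, since $T\log(Kn)\lesssim1$. The function $h$ is then $O(1/T)$-Lipschitz, in the maximum norm, in $O(K)$ bounded real parameters and in the values of $d+3$ members of $\cL$. By Sudakov's inequality, $\cL$ has $L^2(\hat\nu_n)$ metric entropy $O(t^{-2})$ at scale $t$, independently of $\cH$. For $t\ge n^{-1/2}$, the functions $h$ therefore have entropy $O(K\log n+(tT)^{-2})$. Dudley's bound gives
\[
\E\,\Xi\lesssim\sqrt{\frac{K\log n}{n}}+\frac{\log n}{T\sqrt n}\lesssim\eta\log^2n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
Let $\eta$ be as in Lemma~\ref{lem:extend}, and put $\omega=\eps+\eta\log^2n$ and $R=\max\{1,\omega^{-1/k}\}$. Clip all points radially to norm at most $R$. Write $\mu_R,\nu_R,\hat\mu_R,\hat\nu_R$ for the clipped populations and the clipped clean empirical measures.

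Take an optimal partial plan between the clipped corrupted samples, that is, a minimizer of $Q$ among measures of mass $1-\eps$ whose marginals are dominated by the two empirical measures. Normalize it to a probability measure $\pi'$. Then $\pi'$ is optimal between its own marginals, and these lie within TV distance $2\eps$ of $\hat\mu_R$ and $\hat\nu_R$. Apply Lemma~\ref{lem:extend} at scale $R$ to obtain $\kappa$. The estimator $\hat\kappa$ clips its input and then applies $\kappa$.

By Lemma~\ref{lem:extend} and the TV stability of bounded costs, $\|\hat\kappa_\sharp\nu-\hat\mu_R\|_\tv\lesssim\eps+\Xi$ and
\begin{equation}\label{eq:sandwich}
\D(\hat\mu_R,\nu_R)-CR^4(\eps+\Xi)\le Q(\kappa\nu_R)\le\D(\hat\mu_R,\hat\nu_R)+CR^4(\eps+\eta+\Xi).
\end{equation}

We compare the two ends with $\D(\mu_R,\nu_R)$. Suppose that the target marginal of a plan is moved from $\mu_1$ to $\mu_2$ along an optimal $\W_2$ coupling. The gradient of $\Delta$ has cubic growth, so by Cauchy-Schwarz $Q$ changes by at most $C\W_2(\mu_1,\mu_2)M_6^{1/2}$. Here $M_6$ is the sum of the sixth moments of $\mu_1$, $\mu_2$ and the source marginal. Since $d>4$ and $k>8$, we have $\E\W_2(\hat\mu_R,\mu_R)^2\lesssim n^{-2/d}$ by \cite[Theorem~1]{FG}. Bounded eighth moments also preserve the $n^{-1/2}$ estimate in the proof of Lemma~\ref{lem:basic}(iii). Therefore
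\[
\E\big|\D(\hat\mu_R,\nu_R)-\D(\mu_R,\nu_R)\big|+\E\big(\D(\hat\mu_R,\hat\nu_R)-\D(\mu_R,\nu_R)\big)_+\lesssim n^{-1/d}.
\]

Clipping changes $\Delta$ only when one of its four points has norm above $R$, and then by at most a constant times the fourth power of the largest norm. Every coupling of $\mu_R,\nu_R$ lifts to a coupling of $\mu,\nu$, and the outputs of $\hat\kappa$ have norm at most $R$. The moment bounds thus give
\[
|\D(\mu,\nu)-\D(\mu_R,\nu_R)|+|Q(\hat\kappa\nu)-Q(\kappa\nu_R)|\lesssim R^{4-k}.
\]
Also, $\E\W_1(\hat\kappa_\sharp\nu,\mu)\lesssim R\omega+n^{-1/d}+R^{1-k}$. Combining these estimates with \eqref{eq:sandwich},
\[
\E\,\cE(\hat\kappa;\mu,\nu)\lesssim R^4\omega+R^{4-k}+n^{-1/d}\lesssim\omega^{1-4/k}+n^{-1/d}.
\]
The condition $k>8d/(d-5)$ is equivalent to $\frac2{d+5}(1-\frac4k)>\frac1d$, so the right side is $O(\eps^{1-4/k}+n^{-1/d})$.

For the lower bound, take $\nu=\delta_0$. The term $n^{-1/d}$ follows as in Lemma~\ref{lem:basic}(iv). For the other term we use the two-point example of \cite{GNG}: $\mu_0=\delta_0$ and $\mu_1=(1-\frac\eps2)\delta_0+\frac\eps2\delta_a$, with $\|a\|=\eps^{-1/k}$. With probability at least $1/2$, the adversary can turn a sample from $\mu_1$ into one from $\mu_0$. Every rule $\kappa$ satisfies
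\[
\cE(\kappa;\mu_0,\nu)+\cE(\kappa;\mu_1,\nu)\ge\D(\mu_1,\nu)-\D(\mu_0,\nu)\asymp\eps^{1-4/k},
\]
which completes the proof.
\end{proof}

\section{Concluding Remarks}

We studied how well a GW alignment can be learned from corrupted samples and applied to new points. On bounded spaces, the large-sample risk is of order $\eps$ or $\sqrt\eps$, according to whether the source space is non-shattering or shattering. For $d\ge5$, the sampling rate $n^{-1/d}$ is achievable from any bounded source space. In the quadratic Hilbert setting, under the conditions of Theorem~\ref{thm:hilbert}, the partial GW plan leads to a minimax optimal rule.

Several questions remain. We do not know whether the factor $\sqrt{\log(1/\eps)}$ in Theorem~\ref{thm:finite} is needed at finite $n$, although Theorem~\ref{thm:dich} shows that it disappears in the limit. We have not determined the finite-sample rates for smaller target dimensions, for heavier tails, or for adaptive corruption on general non-shattering spaces. Finally, all of our estimators solve a nonconvex problem globally, and it would be useful to know which of these rates can be attained efficiently.

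\end{document}
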